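\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\DC}{\textnormal{\textsc{DoubleCoverage}}}
\newcommand{\RC}{\textnormal{\textsc{ReserveCoverage}}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\one}{\mathbf 1}
\newcommand{\muh}{\mu_{\mathrm{hst}}}
\newcommand{\mut}{\mu_{\mathrm{tree}}}

\title{The $k$-Taxi Problem on Trees of Bounded Depth:\\
The Exact Ratio of Double Coverage and an Asymptotically Optimal
Deterministic Algorithm for Layered HSTs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic algorithms for the hard $k$-taxi problem, $k\ge2$,
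on trees of depth $d$. For fixed $d$, the bounds of Buchbinder, Coester,
and Naor (2023), reproved with potential functions by Lalani (2026), are
asymptotic to $2k^d$ on weighted trees and to $k^d/d!$ on layered HSTs.
We improve both.

The worst-case competitive ratio of \DC{} on weighted trees of depth $d$
is exactly $2\binom{k+d-1}{d}+2\binom{k+d-2}{d-1}-3$. For $d=o(\sqrt k)$,
no deterministic algorithm is better by more than a factor $2+o(1)$. For
all $k$ and $d$, we determine the optimal deterministic ratio on weighted
trees up to a factor polynomial in $d$.

On layered HSTs of depth $d\le k$, we give a new algorithm that is optimal
among deterministic algorithms up to an absolute constant factor, and up
to a factor $1+o(1)$ when $d=o(k)$. For fixed $d$, the optimal ratio is
$(1+o(1))(k/d)^d$.
\end{abstract}

\section{Introduction}

In the $k$-server problem, points of a metric space are revealed one by
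one, and one of $k$ servers has to travel to each of them. On trees, the
optimal deterministic ratio $k$ is attained by
\DC{}~\cite{CKPV91,CL91}. A proof that $k$ is attainable in every metric
has recently been announced~\cite{CKZ26}.

In the hard $k$-taxi problem~\cite{FRR90,CK19}, the taxi that reaches the
requested point is then carried to a prescribed destination for free.
Coester and Koutsoupias~\cite{CK19} showed that this raises the
deterministic ratio to at least $2^k-1$, even on hierarchically
well-separated trees (HSTs). Coester, Huang, and Poon~\cite{CHP26} recently
obtained a deterministic ratio of $81^{k-1}$ on all metrics. Randomization
gives ratios polylogarithmic in $k$, the number of points, and the aspect
ratio~\cite{GKP24}. We consider only deterministic algorithms.

On shallow trees the ratio is polynomial in $k$. Buchbinder, Coester, and
Naor~\cite{BCN23} proved that \DC{} has ratio at most
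\[
c_{k,d}=\sum_{h=1}^{\min\{k,d\}}\binom kh
\qquad\text{and}\qquad
M_d=1+4\sum_{h=1}^{d-1}(k-1)^h+2(k-1)^d
\]
on layered HSTs and on weighted trees of depth $d$, respectively.
Lalani~\cite{Lal26} derived the same bounds from potential functions built
on signed cut differences. To our knowledge, these are the best
depth-dependent deterministic bounds so far. The lower bounds
in~\cite{BCN23} concern only \DC{}. They match $c_{k,d}$ exactly, and match
$M_d$ up to a factor depending on $d$.

\paragraph*{Our Contributions.}
Let $k\ge2$ and $d\ge1$. We first show that the worst-case ratio of \DC{}
on weighted trees of depth $d$ is exactly
\begin{equation}\label{eq:Gamma}
\Gamma_{k,d}=2\binom{k+d-1}{d}+2\binom{k+d-2}{d-1}-3
\end{equation}
(Theorem~\ref{thm:dc}). This is $M_d$ with each power $(k-1)^h$ replaced
by $\binom{k+h-2}{h}$, so it is smaller whenever $k\ge3$ and $d\ge2$. For
fixed $d$, the gain tends to a factor $d!$. For $k=3$, the bound drops from
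$6\cdot2^d-7$ to $2(d+1)^2-3$.

We then turn to the best ratios $\muh(k,d)$ and $\mut(k,d)$ that any
deterministic algorithm can guarantee on layered HSTs and on weighted trees
of depth $d$. Put
\[
P_d(k)=\max\Bigl\{\prod_{i=1}^d(1+q_i):\
q_i\in\mathbb Z_{\ge0},\ \sum_{i=1}^dq_i\le k\Bigr\},
\]
which equals $(1+k/d)^d$ when $d$ divides $k$. For $d\le k$,
Theorem~\ref{thm:hst} gives
\[
P_d(k)-1\le\muh(k,d)\le\bigl(1+O((d/k)^{1/4})\bigr)P_d(k).
\]
For $d\ge k$ the value $2^k-1$ is known~\cite{CK19,BCN23}, so $\muh$ is now
determined up to an absolute constant for all $k$ and $d$. The gain over
$c_{k,d}$ tends to $d^d/d!$ for fixed $d$. At $d=k/2$ the optimal ratio is
$\Theta(3^{k/2})$, whereas $c_{k,d}\ge2^{k-1}$. For weighted trees,
Theorem~\ref{thm:tree} gives
\[
c_{k,d}\le\mut(k,d)\le\min\bigl\{\Gamma_{k,d},\,O(dk^9)\,c_{k,d}\bigr\}.
\]
A gap remains here. It is a factor $2+o(1)$ for $d=o(\sqrt k)$ and is
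always at most polynomial in $d$.

Our analysis of \DC{} starts from the cut differences and the sign argument
of~\cite{Lal26}. We follow each unit of cut difference through time and
show that at most $k-1$ of its descendants can coexist. Descendants are
counted by ordering subtrees by survival time, a device familiar from
layered graph traversal~\cite{FFK98}.

Our new algorithm runs a variant of \DC{} on a rescaled tree and holds
recently delivered taxis in place for a while. The holding rule is akin to
marking~\cite{FKL91} and to the decaying credits of
Young~\cite{You94}. Variants of \DC{} with unequal speeds appear
in~\cite{BEJK17,CK19}. We keep the two-part plan
of~\cite[Section~4]{BCN23}: the time during which no taxi descends is
charged to the optimum, and a potential independent of the optimum charges
all other movement to that time. Our general lower bound combines averaging
over offline algorithms~\cite{MMS90} with the use of free rides to
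rearrange taxis, as in~\cite{CK19}.

\section{Preliminaries}

\subsection{The Hard $k$-Taxi Problem}

A configuration is a multiset of $k$ points. To serve a request $(r,s)$,
an algorithm brings a taxi to $r$ and pays for all distance travelled. That
taxi is then relocated to $s$ at no cost. We denote the online and offline
configurations by $X$ and $Y$. An algorithm is $\mu$-competitive if
$\ALG\le\mu\,\OPT+C$ on all request sequences. Throughout, $C$ denotes a
quantity independent of the sequence, while constants in $O(\cdot)$ are
absolute. We assume $X=Y$ initially, which affects only $C$. Each request
is analysed in the order offline movement, online movement, relocation.

\subsection{Weighted Trees and HSTs}

Trees are finite, have a root $\rho$, and have positive edge lengths. The
depth of a vertex is the number of edges between it and $\rho$, and the
depth of an edge is that of its lower endpoint. A tree has depth $d$ if no
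vertex is deeper than $d$. On a \emph{weighted tree}, requests and initial
positions are arbitrary vertices.

HSTs are \emph{layered}, as in~\cite{BCN23,Lal26}. All leaves have the same
depth, edges of equal depth have equal length, and lengths decrease
geometrically with depth. Requests and initial positions are leaves. Our
upper bound uses only that the leaves form an ultrametric with at most $d$
distinct nonzero distances.

We define $\muh(k,d)$ as the infimum of all $\mu$ such that every HST of
depth $d$ admits a deterministic $\mu$-competitive algorithm, and
$\mut(k,d)$ likewise for weighted trees.

\subsection{DoubleCoverage}

Edges are viewed as intervals, and taxis may stop inside them. A taxi is
\emph{unobstructed} if no other online taxi lies on its path to the pickup
$r$, with ties between coincident taxis broken by label. \DC{} advances
all unobstructed taxis towards $r$ at unit speed until one arrives.

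\section{Unit Steps and Families of Cut Differences}\label{sec:dc}

\subsection{Tokens and Their Geometry}

Fix a weighted tree $T$ of depth $d$, a request sequence, and an optimal
offline solution. By Appendix~\ref{app:integer}, we may assume that all
edge lengths are integers. Subdivide the edges into unit \emph{links}; the
word \emph{edge} still refers to the original tree. Offline taxis cross one
link at a time. \DC{} proceeds in \emph{unit steps}, in which each
unobstructed taxi crosses one link.

For a directed link $e$, let $\bar e$ be its reverse, and let $T_e$ be the
component of $T-e$ into which $e$ points. Put
\[
D(e)=|Y\cap T_e|-|X\cap T_e|=-D(\bar e).
\]
Relocation does not change $D$. We keep $\max\{D(e),0\}$ \emph{tokens} on
each $e$, and call $T_e$ the \emph{region} of these tokens. An online taxi
crossing $e$ removes a token from $e$ if there is one, and otherwise
creates one on $\bar e$. An offline taxi crossing $e$ removes a token from
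$\bar e$ if there is one, and otherwise creates one on $e$.

Consider a unit step whose movers cross $e_1,\dots,e_a$. The sets
$T_{\bar e_i}$ avoid $r$. They are pairwise disjoint, since nesting would
make one mover obstruct another. As $r$ is an original vertex, this also
shows that the $e_i$ lie on distinct edges. Before the step, these sets
contain all $k$ online taxis, since every taxi has a mover on its path to
$r$. They contain at most $k-1$ offline taxis, since one is at $r$. Hence
$\sum_iD(\bar e_i)\le-1$, so the step removes a token. This is the sign
argument of~\cite{Lal26}.

Choose one token removed in the step and declare it the \emph{parent} of
all tokens created in the step. A token created by an offline move,
together with its descendants, is a \emph{family}. A token is \emph{alive}
from its creation to its removal.

\begin{lemma}\label{lem:width}
The children of a token have pairwise disjoint regions, all contained in
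the region of that token. The token and its children lie on distinct edges.
At most $k-1$ members of a family are alive at any time.
\end{lemma}

\begin{proof}
If the parent lies on $e_i$, its children lie on links $\bar e_j$ with
$j\ne i$. Their regions are pairwise disjoint and avoid $T_{\bar e_i}$.
This proves the first two statements. By induction, the living members of
a family have pairwise disjoint regions.

Their number starts at $1$ and grows only when a parent is replaced by its
children. The region of that parent contains $r$, and those of its children
do not. So just after the step no living member has $r$ in its region. Each
region contains an offline taxi, because $D>0$ there. Only $k-1$ offline
taxis remain besides the one at $r$.
\end{proof}

\subsection{The Size of a Family}

Let
\[
\lambda(h,m)=\binom{m+h}{h},\qquad
\nu(i,m)=\lambda(d,m)+\lambda(d-1,m)-\lambda(d-i,m).
\]
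For $h\ge1$ we have
\begin{equation}\label{eq:lambda}
\lambda(h,m)=1+\sum_{j=1}^m\lambda(h-1,j).
\end{equation}
Also $\lambda(h,m)-\lambda(h-1,m)=\binom{m+h-1}{h}$. Hence for $h\ge h'$
the difference $\lambda(h,m)-\lambda(h',m)$ is nonnegative and
nondecreasing in $m$.

The \emph{line} of a token consists of the token and its descendants. The
\emph{width} of a line is the largest number of its members alive at once.

\begin{lemma}\label{lem:size}
Let a token lie on an edge of depth $i$, and let its line have width at
most $m$. The line has at most $\lambda(d-i,m)$ members if the token points
downward, and at most $\nu(i,m)$ members if it points upward.
\end{lemma}

\begin{proof}
The lines of the children start together, and each has a living member
until it dies out. Order them by the time at which they die out, latest
first. While the $j$th is alive, so are the preceding $j-1$, and its width
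is therefore at most $m-j+1$. Thus the children can be assigned distinct
width bounds from $\{1,\dots,m\}$.

By Lemma~\ref{lem:width}, the children of a downward token point downward
and lie on deeper edges. The first bound follows from~\eqref{eq:lambda} by
induction on $d-i$.

For an upward token we use induction on $i$. If all its children point
downward, the line has at most
$1+\sum_{j\le m}\lambda(d-1,j)=\lambda(d,m)\le\nu(i,m)$ members. Otherwise
exactly one child points upward, since the region of such a child contains
$\rho$. Let $j$ be its width bound and $i'$ the depth of its edge.
Lemma~\ref{lem:width} shows that $i'<i$ and that the other children point
downward on edges of depth at least $i'+1$. By~\eqref{eq:lambda}, the size
of the line is at most
\begin{align*}
&\lambda(d-i',m)-\lambda(d-i'-1,j)+\nu(i',j)\\
&\quad=\lambda(d-i',m)+\bigl[\lambda(d,j)-\lambda(d-i',j)\bigr]
+\bigl[\lambda(d-1,j)-\lambda(d-i'-1,j)\bigr].
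\end{align*}
Both brackets are nondecreasing in $j$. At $j=m$ the expression equals
$\nu(i'+1,m)\le\nu(i,m)$.
\end{proof}

\subsection{Finalizing the Analysis}

The new part of the next theorem is the upper bound. Lower bounds for \DC{}
on unweighted trees are due to~\cite[Section~6]{BCN23}. We include a
construction of this kind so that tightness can be checked here.

\begin{theorem}\label{thm:dc}
For $k\ge2$ and $d\ge1$, \DC{} is $\Gamma_{k,d}$-competitive for hard
$k$-taxi on every weighted tree of depth $d$. On the complete $k$-ary tree
of depth $d$ with unit edges, it has no smaller ratio.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
There are at most $\OPT$ families. By Lemmas~\ref{lem:width}
and~\ref{lem:size}, each has at most $\nu(d,k-1)$ members. Every unit of
online movement creates or removes a token, and the first token of a family
is created by the offline algorithm. Therefore
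\[
\ALG\le\bigl(2\nu(d,k-1)-1\bigr)\OPT=\Gamma_{k,d}\OPT.
\]

\emph{Lower bound.}
A \emph{pair} is an online and an offline taxi at the same vertex. One
request sends a pair to any vertex at no cost. We define a procedure
$\mathrm{Close}(u,v,m)$ for adjacent $u,v$ and $1\le m\le k-1$. It starts
with an online taxi at $u$, an offline taxi at $v$, and $m$ further pairs,
with all other online taxis on $u$'s side of the edge. It turns the
designated taxis into $m+1$ pairs, with no offline cost and no movement of
the others.

If $v$ is a leaf, send the pairs to $u$ and request $(v,v)$. Otherwise,
send them to distinct neighbours $w_1,\dots,w_m\ne u$ of $v$. Here $w_m$ is
the parent of $v$ if that parent exists and differs from $u$. Request
$(v,v)$, which draws $m+1$ online taxis to $v$ and leaves one pair there.
Then call $\mathrm{Close}(v,w_j,j)$ for $j=1,\dots,m$.

The number of calls satisfies the recurrences of Lemma~\ref{lem:size} with
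equality, taking $i'=i-1$ and $j=m$ in the upward case. Each call costs
\DC{} one plus the number of its direct subcalls. Now start from $k$ pairs,
send one to a leaf $u$, and let its offline taxi move to the parent $v$ at
cost $1$. Then $\mathrm{Close}(u,v,k-1)$ costs \DC{} exactly
$2\nu(d,k-1)-1$ and restores $k$ pairs. This can be repeated indefinitely.
\end{proof}

\section{Double Coverage with Reserves}\label{sec:reserve}

The sequence above reuses every taxi as soon as it has formed a pair. We
now make such reuse expensive. Each subtree remembers how many taxis were
recently delivered to it and releases them only after a delay.

\subsection{The Algorithm and Its Steps}

The algorithm runs on an auxiliary rooted tree $S$ whose leaves all have
depth $H\ge1$. Requests and initial positions are leaves. Let $h(v)$ be the
combinatorial height of $v$, and let $S_v$ be its subtree. The height of an
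edge is that of its upper endpoint. A vertex is \emph{inner} if it is
neither a leaf nor the root $\rho$.

Edges of height $h$ have length $\ell_h>0$ and \emph{delay} $g_h$, where
$g_1=0$. We assume that there are $\varepsilon_h\in(0,\frac12)$ and
nondecreasing $\kappa_h\ge1$ with
\begin{equation}\label{eq:separation}
g_h\ge9\kappa_h^2\ell_h/\varepsilon_h\quad(2\le h\le H),\qquad
\ell_{h+1}\ge g_h\quad(2\le h<H).
\end{equation}

No edge will contain two taxis in its interior. Let $x_v$ be the number of
online taxis in $S_v$, plus a fraction if a taxi is inside the edge above
$v$. The fraction is its distance from the upper endpoint divided by the
edge length. Thus $S_v$ contains $\lfloor x_v\rfloor$ taxis. The
\emph{branch} of $v$, which is $S_v$ together with the interior of that
edge, contains $\lceil x_v\rceil$ taxis.

Each inner vertex $c$ has a real \emph{reserve} $f_c\ge0$, initially zero.
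For leaves, $f_c=0$ always. We write $F_c=\lceil f_c\rceil$ and maintain
\begin{equation}\label{eq:invariant}
F_c\le\lfloor x_c\rfloor.
\end{equation}

\begin{definition}[\RC]
Let $(r,s)$ be the request. While no taxi is at $r$, let $v_0$ be the
highest vertex on the path $[\rho,r]$ such that $[v_0,r]$ contains no taxi.
If $v_0\ne\rho$, the nearest taxi above $v_0$ descends at unit speed. The
vertex $v_0$ is \emph{active}. Each child $c$ of an active vertex $v$ is
treated by the first rule that applies.
\begin{enumerate}[(i)]
\item If $r\in S_c$, then $c$ is active.
\item If $\lceil x_c\rceil=F_c$, then $c$ is \emph{closed}. If $f_c>0$, it
decreases at rate $1/g_{h(v)}$.
\item If a taxi is at $c$ or inside the edge above $c$, then $c$ is
\emph{rising}. One highest such taxi ascends at unit speed.
\item Otherwise $c$ is active.
\end{enumerate}
Nothing else changes. Once a taxi is at $r$, first \emph{raise} $f_c$ to
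$\max\{f_c,1\}$ at each inner ancestor $c$ of $r$. Then \emph{shift}:
relocate the taxi to $s$ and add $\chi_c=\one_{s\in S_c}-\one_{r\in S_c}$
to $f_c$ at every inner $c$.
\end{definition}

A taxi enters an edge only when its interior is empty. A taxi leaves $S_c$
upward only when $x_c$ is an integer exceeding $F_c$. A raise occurs only
when $S_c$ contains a taxi, and a shift adds $\chi_c$ to both $x_c$ and
$f_c$. So both invariants are preserved.

A \emph{step} lasts until a mover reaches a vertex or a decreasing reserve
reaches an integer. The classification of the vertices is constant during a
step. Something always changes: if $v_0=\rho$, every taxi is in the branch
of a rising vertex or of a closed vertex with positive reserve. Until the
pickup, taxis move only towards $r$ and reserves only decrease. Hence each
request is served in finitely many steps. Derivatives below are taken with
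respect to time in the interior of a step.

Let $U_h$ be the total upward movement on edges of height $h$. Suppose the
leaves of $S$ are the points of a metric space. We obtain an algorithm for
that space by letting each real taxi wait until its copy in $S$ serves a
request, and then driving it directly to the pickup. The \emph{height} of a
trip between distinct leaves is the height of their lowest common ancestor.
Before a real trip of height $h$, the copy has climbed a whole edge of
height $h$ since it last served a request. Consequently,
\begin{equation}\label{eq:trips}
\text{the number of online trips of height $h$ is at most }U_h/\ell_h.
\end{equation}

\subsection{Time at the Root}

Let $\tau$ be the total duration of the steps with $v_0=\rho$.

\begin{lemma}\label{lem:time}
For any offline solution moving between leaves, charge
$\sum_{j\le h}(\ell_j+g_j)$ to each of its empty trips of height $h$. Then
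$\tau$ is at most the total charge.
\end{lemma}

\begin{proof}
Let $y_c$ be the number of offline taxis in $S_c$, and put
\[
\Phi=\sum_{c\ne\rho}
\Bigl[\ell_{h(c)+1}(x_c-y_c)^++g_{h(c)+1}(f_c-y_c)^+\Bigr].
\]
This is nonnegative and initially zero. An offline trip increases it by at
most the charge of that trip. A raise does not change it, since $y_c\ge1$
for every ancestor $c$ of $r$. A shift does not change it either.

During a step, only the term of $v_0$ can increase, and at rate at most
$1$. If $y_{v_0}>\lfloor x_{v_0}\rfloor$, then $v_0\ne\rho$ and this term
stays zero. Suppose instead that $y_{v_0}\le\lfloor x_{v_0}\rfloor$. The
branches of the closed and rising vertices are disjoint. They contain all
online taxis of $S_{v_0}$ and miss the offline taxi at $r$. So one of these
vertices has $\lceil x_c\rceil>y_c$. If it is rising, then $x_c>y_c$, and
if it is closed, then $f_c>y_c$. In both cases its term decreases at rate
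$1$. Hence $\Phi'\le-\one_{v_0=\rho}$ in every step.
\end{proof}

\subsection{Capacities}

Set $G_\rho=0$. For a child $c$ of $v$, set
$G_c=G_v+\sum_{c'\ne c}F_{c'}$, where $c'$ ranges over the children of $v$.
Thus $G_c$ counts the taxis held in reserve beside the path to $c$.
By~\eqref{eq:invariant} and induction from the root,
\begin{equation}\label{eq:nested}
G_c+\lceil x_c\rceil\le G_v+\lfloor x_v\rfloor\le k.
\end{equation}
Call a vertex \emph{open} if it is active or rising. Its \emph{capacity} is
\[
\omega_v=\begin{cases}
G_v+\lfloor x_v\rfloor+\one_{r\in S_v},&v\text{ active},\\
G_v+\lceil x_v\rceil,&v\text{ rising}.
\end{cases}
\]
Capacities lie in $\{1,\dots,k+1\}$, and an active root has capacity $k+1$.
Inside a step, $\omega_v\ge G_v+\lceil x_v\rceil$, with equality whenever a
taxi is moving on the edge above $v$.

\begin{lemma}\label{lem:branch}
If an active vertex $v$ has $a$ open children, then each of them has
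capacity at most $\omega_v-a+1$.
\end{lemma}

\begin{proof}
For a child $c$, put $z_c=\lceil x_c\rceil+\one_{r\in S_c}$. No taxi is at
$v$, so $\omega_v=G_v+\sum_cz_c$. No taxi is inside the edge above an
active child, so every open child has $\omega_c=G_c+z_c$. Therefore
$\omega_v-\omega_c=\sum_{c'\ne c}(z_{c'}-F_{c'})$. All summands are
nonnegative, and those of open children are at least $1$.
\end{proof}

\subsection{The Potential Function}

We will price a unit of time at $v$ by a function of its capacity.

\begin{definition}[Admissible prices]
For each vertex $v$, let $R_v:\{0,\dots,k+1\}\to\mathbb R_{\ge0}$ be
nondecreasing with $R_v(0)=0$. Let $Q_v$ be the pointwise maximum of $R_c$
over the children $c$ of $v$. The prices are \emph{admissible} if, for
every $v$ of height $h\ge2$, every child $c$, and $1\le m\le M\le k+1$,
\begin{gather}
R_c(m)-R_c(m-1)\le\kappa_hR_c(M)/M,\label{eq:V1}\\
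Q_v(M)\le R_v(M),\qquad M\,Q_v(M)\le\kappa_hR_v(M).\label{eq:V2}
\end{gather}
\end{definition}

Extend $Q_v$ to real arguments by linear interpolation. For $h\ge2$, put
$b_h=3\kappa_h\ell_h$. Condition~\eqref{eq:separation} gives
$3b_j\le\ell_{j+1}/2$ and $2\ell_j\le\ell_{j+1}$ for $2\le j<H$, and we
obtain
\begin{equation}\label{eq:b}
3\kappa_hb_h\le\varepsilon_hg_h,\qquad 3\sum_{2\le j<h}b_j\le\ell_h.
\end{equation}
For $v$ of height $h\ge2$, with sums taken over its children, define
\begin{align*}
n_v&=x_v+\sum_c(F_c-2f_c),\\
\Psi_v&=b_h\,n_v\,Q_v(G_v+x_v)
-\ell_h\sum_c\int_{G_c+F_c}^{G_c+x_c}R_c(\lceil z\rceil)\,dz.
\end{align*}
Let $\Psi=\sum_{h(v)\ge2}\Psi_v$. The integrals record downward movement
that has not yet been undone, and the first term pays for changes in the
$F_c$. Since $0\le f_c\le F_c$ and $\sum_cF_c\le x_v$, we have
$0\le n_v\le2x_v$. In particular, $|\Psi|\le C$.

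\begin{lemma}\label{lem:jumps}
For admissible prices, $\Psi$ does not increase at the end of a step, in a
raise, or in a shift.
\end{lemma}

\begin{proof}
\emph{Shifts.}
At an inner vertex $c$, the quantities $x_c,f_c,F_c$ change by $\chi_c$.
Since $\chi_\rho=0$ and $\chi_v=\sum_c\chi_c$, the quantity $G_c$ changes by
$-\chi_c$. Every $n_v$, every argument of $Q_v$, and every limit of
integration is therefore unchanged.

\emph{Changes of a reserve.}
The potential is continuous in the $x_c$ and $f_c$ as long as the $F_c$ are
fixed. Raising a positive $f_c$ to $1$ only decreases some $n_v$. Two
events remain. Either $F_c$ drops by one because $f_c$ reaches an integer,
or $f_c$ and $F_c$ are raised from $0$ to $1$. We process simultaneous
events one at a time. The inequalities
$0\le f_c\le F_c\le\lfloor x_c\rfloor$ hold in all intermediate states.

Let $v$ be the parent of $c$, let $h=h(v)\ge2$, and let
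$M=G_v+\lfloor x_v\rfloor\ge1$. In both events $n_v$ drops by one, so the
first term of $\Psi_v$ drops by at least $b_hQ_v(M)$. The other affected
terms belong to vertices of $S_v$. By~\eqref{eq:nested}, all their
arguments are at most $M$, both before and after the event. We bound their
changes in turn.

One limit of the integral for $c$ moves by one, which changes $\Psi_v$ by at
most $\ell_hQ_v(M)$.

The intervals of integration for the siblings of $c$ are translated by one.
Their total length is at most $M$. By~\eqref{eq:V1}, this changes $\Psi_v$
by at most $\kappa_h\ell_hQ_v(M)$.

Finally, let $u$ be a proper descendant of $v$ of height $j\ge2$. Before
and after the event,
\[
-\ell_jx_uQ_u(M)\le\Psi_u\le2b_jx_uQ_u(M).
\]
By~\eqref{eq:V2}, $M\,Q_u(M)\le\kappa_jR_u(M)\le\kappa_hQ_v(M)$. So
$\Psi_u$ changes by at most $3b_j\kappa_hQ_v(M)\,x_u/M$. At each height the
$x_u$ sum to at most $M$. By~\eqref{eq:b}, these changes total at most
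$\kappa_h\ell_hQ_v(M)$.

The three bounds sum to at most $3\kappa_h\ell_hQ_v(M)=b_hQ_v(M)$.
\end{proof}

\begin{lemma}\label{lem:rate}
Let the prices be admissible. In a step where $v_0$ is a leaf, $\Psi$ is
constant and no taxi ascends. In any other step, let $A$ be the set of
active vertices having a child whose reserve is decreasing. Then
\[
\Psi'\le\sum_{c\ \mathrm{rising}}R_c(\omega_c)
+\sum_{v\in A}\varepsilon_{h(v)}R_v(\omega_v)
-\one_{v_0\ne\rho}\,(1-\varepsilon_{h(v_0)})R_{v_0}(\omega_{v_0}).
\]
\end{lemma}

\begin{proof}
If $v_0$ is a leaf, only $x_{v_0}$ changes, and it does not occur in
$\Psi$. Otherwise there are three kinds of contribution.

\emph{Ascending taxis.}
If $c$ is a rising inner vertex, then $x_c'=-1/\ell_{h(c)+1}$. Its integral
contributes $R_c(\omega_c)$. The first term of $\Psi_c$, if present, does
not increase. A rising leaf contributes nothing.

\emph{Decreasing reserves.}
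Let $v\in A$ have height $h$, so $h\ge2$. At most $\omega_v$ of its
children have a positive reserve. Hence $n_v'\le2\omega_v/g_h$, apart from
the change in $x_v$. By~\eqref{eq:V2} and~\eqref{eq:b}, the contribution is
at most
\[
2b_h\omega_vQ_v(\omega_v)/g_h\le\varepsilon_hR_v(\omega_v).
\]

\emph{The descending taxi.}
Let $v=v_0\ne\rho$ have height $h$, so $x_v'=1/\ell_{h+1}$. The integral
for $v$ contributes $-R_v(\omega_v)$. If $h\ge2$, the first term of
$\Psi_v$ also changes. We have $n_v\le2\omega_v$, and both the value and
the slope of $Q_v$ at $G_v+x_v$ are at most $Q_v(\omega_v)$. That term
therefore grows at rate at most
\[
b_h(1+2\omega_v)Q_v(\omega_v)/\ell_{h+1}
\le3\kappa_hb_hR_v(\omega_v)/g_h\le\varepsilon_hR_v(\omega_v).\qedhere
\]
\end{proof}

\section{A Lower Bound for All Deterministic Algorithms}

The next lemma supplies the lower bounds for both classes of trees.

\begin{lemma}\label{lem:lower}
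Let $Z$ be a rooted tree whose $N\ge2$ leaves are distinct points of a
metric space. Write $Z_c$ for the set of leaves below $c$, and $a_v$ for
the number of children of a non-leaf $v$. Suppose that
$\sum_v(a_v-1)\le k$ along every root-to-leaf path, and that
$\diam(Z_c)\le\varepsilon\dist(Z_c,Z_{c'})$ for all distinct siblings
$c,c'$. Then no deterministic algorithm for hard $k$-taxi on this space has
ratio below $(N-1)/(1+N\varepsilon)$.
\end{lemma}

\begin{proof}
We may assume that the online algorithm is lazy: it does not move if the
pickup is occupied, and otherwise moves one taxi directly there. Indeed,
one can simulate any algorithm and serve with the taxi that a minimum
matching assigns to its serving taxi, preferring a taxi already at the
pickup. The matching distance then drops by at least the cost, and the
common relocation does not increase it.

We run $N-1$ offline algorithms. There will be a multiset $E$ of $k+1$
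points such that each algorithm, online or offline, occupies $E$ minus one
point, called its \emph{hole}. An offline algorithm can move its hole to
another point of $E$ by paying the distance between them. Moreover, we can
replace $E$ at no cost by any multiset of $k+1$ points containing all
holes. To do so, set aside one copy of each distinct hole. Every algorithm
occupies the rest of $E$, so requests can carry those taxis anywhere for
free. In the same way we can reach any common starting configuration.

The \emph{side vertices} of a leaf $x$ are the siblings of the vertices on
its path to the root. There are between $1$ and $k$ of them, and their sets
$Z_c$ partition the other leaves. We maintain the following situation,
which can be set up at a one-time cost $C$. The online hole is a leaf $x$.
Each side vertex $c$ of $x$ has a representative in $Z_c$. The multiset $E$
consists of one copy of $x$ and $k$ representatives, each occurring at
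least once. The offline algorithms are labelled by the leaves other than
$x$, and those labelled in $Z_c$ have their hole at the representative of
$c$.

Request $(x,x)$. This is free for the offline algorithms. The online
algorithm moves a taxi from the representative $y$ of some side vertex $c$.
It pays $\dist(x,y)$, and its hole becomes $y$. Let $c'$ be the sibling of
$c$ with $x\in Z_{c'}$. We restore the situation as follows.
\begin{enumerate}
\item The algorithm labelled $y$ moves its hole to $x$ and takes the label
$x$. The other algorithms labelled in $Z_{c'}$ also move their holes to $x$.
\item Make $x$ the representative of $c'$, and choose representatives for
the side vertices of $y$ below $c$. Replace $E$ by a multiset of the
required form for $y$. It contains all current holes.
\item The algorithms labelled in $Z_c\setminus\{y\}$ move their holes from
$y$ to their new representatives.
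\end{enumerate}
One offline algorithm pays $\dist(x,y)$. Each of the others pays at most
$\diam(Z_c)$ or $\diam(Z_{c'})$, hence at most $\varepsilon\dist(x,y)$.
Repeating gives $(N-1)\OPT\le(1+N\varepsilon)\ALG+C$ with $\ALG$
arbitrarily large.
\end{proof}

\section{The $k$-Taxi Problem on HSTs}

\subsection{Products and Parameters}

For $m\ge0$ put $P_0(m)=1$, and put $P_h(-1)=0$. The following estimates
are proved in Appendix~\ref{app:products}.

\begin{lemma}\label{lem:products}
Let $h\ge1$ and $m\ge0$.
\begin{enumerate}[(a)]
\item $(1+q)P_{h-1}(m-q)\le P_h(m)$ for integers $0\le q\le m$.
\item $P_h(m)-P_h(m-1)$ is nondecreasing in $m$ and at most $hP_h(m)/(m+1)$.
\item $(m+1)P_{h-1}(m)\le3hP_h(m)$.
\item $P_{h-1}(m)\le\frac34P_h(m)$ if $h\le m$.
\end{enumerate}
\end{lemma}

Fix $\eta\in(0,1]$ and set
\[
\kappa_h=3h,\qquad\varepsilon_h=\frac{\eta}{8h^2},\qquad
L_h=\frac{9\kappa_h^2}{\varepsilon_h}=\frac{648h^4}{\eta}.
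\]
Consider an HST of depth $d$ with at least two leaves. Let
$2\alpha_1<2\alpha_2<\cdots$ be the distinct nonzero distances between its
leaves. Put $W_1=\alpha_1$ and $W_2=\alpha_2$. For $h\ge2$, let $W_{h+1}$ be
the smallest $\alpha_i\ge L_{h+1}W_h$. Stop when the required $\alpha_i$
does not exist, call the last index $H\le d$, and put $W_{H+1}=\infty$.

For $0\le h\le H$, the vertices of $S$ of height $h$ are the classes of the
equivalence relation $\dist<2W_{h+1}$. Edges are given by inclusion. A trip
of height $1$ has length $2W_1$ in the HST, and a trip of height $h\ge2$
has length in $[2W_h,\,2L_{h+1}W_h)$. Choose
\[
\ell_1=W_1,\qquad g_h=\eta W_h/4,\quad\ell_h=g_h/L_h\quad(h\ge2).
\]
These values satisfy~\eqref{eq:separation}.

\subsection{Movement at Each Height}

\begin{lemma}\label{lem:height}
For $1\le i\le H$, we have $U_i\le(1+\eta)P_{H-i+1}(k)\,\tau+C$.
\end{lemma}

\begin{proof}
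Let $\theta_h=\prod_{j=1}^h(1-2\varepsilon_j)^{-1}$. Since
$\sum_j2\varepsilon_j\le\eta/2$, we have $1\le\theta_h\le1+\eta$. For $v$
of height $h$, use the prices
\[
R_v(m)=\begin{cases}\theta_hP_{h-i+1}(m-1),&h\ge i,\\0,&h<i.\end{cases}
\]
They are admissible by Lemma~\ref{lem:products}(a)--(c).

Fix a step. Assign to each rising vertex $c$ the amount
$R_c(\omega_c)+\one_{h(c)=i-1}$, and to each $v\in A$ the amount
$\varepsilon_{h(v)}R_v(\omega_v)$. Let $K(v)$ be the total assigned within
$S_v$. For an active $v$ of height less than $i$, we have $K(v)=0$. We
claim that every active $v$ of height $h\ge i$ satisfies
$K(v)\le(1-\varepsilon_h)R_v(\omega_v)$.

Each open child $c$ has $K(c)\le\theta_{h-1}P_{h-i}(\omega_c-1)$. For $h=i$
this holds because $K(c)\le1$. For $h>i$ it holds by definition if $c$ is
rising, and by induction if $c$ is active. Closed children have $K(c)=0$.
If there are $a$ open children, Lemmas~\ref{lem:branch}
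and~\ref{lem:products}(a) give
\[
\sum_cK(c)\le\theta_{h-1}\,a\,P_{h-i}(\omega_v-a)
\le\theta_{h-1}P_{h-i+1}(\omega_v-1)=(1-2\varepsilon_h)R_v(\omega_v).
\]
Adding the amount assigned to $v$ proves the claim.

The rate $U_i'$ is the number of rising vertices of height $i-1$. Applying
the bound on $K(v_0)$ in Lemma~\ref{lem:rate} yields
\[
U_i'+\Psi'\le\one_{v_0=\rho}R_\rho(k+1)
=\one_{v_0=\rho}\,\theta_HP_{H-i+1}(k).
\]
Integrate over all steps, and use Lemma~\ref{lem:jumps} and $|\Psi|\le C$.
\end{proof}

\subsection{Finalizing the Analysis}

\begin{theorem}\label{thm:hst}
For $k\ge2$ and $1\le d\le k$, the optimal deterministic ratio for hard
$k$-taxi on layered HSTs of depth $d$ satisfies
\[
P_d(k)-1\le\muh(k,d)\le\bigl(1+O((d/k)^{1/4})\bigr)P_d(k).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Run \RC{} on $S$. From $W_2$ onward the $W_h$ at least double, so
\[
\sum_{j\le h}(\ell_j+g_j)\le W_1+\frac\eta2\sum_{j=2}^hW_j\le(1+\eta)W_h.
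\]
Lemma~\ref{lem:time} therefore gives $\tau\le(1+\eta)\OPT/2$.

An online trip of height $1$ costs $2\ell_1$. One of height $h\ge2$ costs
at most $8L_hL_{h+1}\ell_h/\eta=O(h^8/\eta^3)\,\ell_h$.
By~\eqref{eq:trips} and Lemma~\ref{lem:height},
\[
\ALG\le(1+\eta)^2
\Bigl[P_d(k)+\sum_{h=2}^dO(h^8/\eta^3)\,P_{d-h+1}(k)\Bigr]\OPT+C.
\]
As $d\le k$, Lemma~\ref{lem:products}(c) and (d) give
$P_{d-h+1}(k)\le(3/4)^{h-2}(3d/k)P_d(k)$. The series
$\sum_hh^8(3/4)^h$ converges, so the ratio is at most
\[
(1+\eta)^2\Bigl(1+O\Bigl(\frac{d}{k\eta^3}\Bigr)\Bigr)P_d(k).
\]
Take $\eta=(d/k)^{1/4}$.

\emph{Lower bound.}
Let $q_1,\dots,q_d$ attain $P_d(k)$. Take the HST in which each vertex of
depth $i-1$ has $1+q_i$ children and the edges of depth $i$ have length
$\varepsilon^i$. It has $P_d(k)$ leaves and can itself serve as $Z$ in
Lemma~\ref{lem:lower}. Let $\varepsilon\to0$.
\end{proof}

\section{The $k$-Taxi Problem on General Weighted Trees}

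We will see that $\Gamma_{k,d}$ is within a constant factor of optimal when
$d\le\sqrt k$. For larger depths we use \RC{}. The height of the auxiliary
tree now depends on the edge lengths, so we let the errors accumulate with
the capacity instead of the height.

\subsection{The Auxiliary Tree and Its Prices}

Let $T$ be a weighted tree of depth $d$, scaled so that its shortest edge
has length $1$. For all $h$, set
\[
\kappa_h=k+1,\qquad\varepsilon_h=\varepsilon=\frac1{2(k+1)^2},\qquad
L=18(k+1)^4.
\]
The vertices of $S$ of height $h$ are the components of $T$ formed by the
edges of length less than $L^h$. Height $0$ gives the single vertices of
$T$, and $H$ is the first height with only one component. A trip of height
$h$ has length between $L^{h-1}$ and $2dL^h$ in $T$. Choose
$\ell_h=L^{h-2}$ for $h\ge1$ and $g_h=L^{h-1}$ for $h\ge2$.
Then~\eqref{eq:separation} holds.

For a vertex $v$ of $S$, let $\delta_v\ge0$ be $d$ minus the depth in $T$
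of the highest vertex of the component $v$. At most one child $c$ of $v$
has $\delta_c=\delta_v$, and the others have $\delta_c\le\delta_v-1$. Put
$B(m,\delta)=\sum_{j=0}^{\delta}\binom mj$, with $B(m,-1)=0$. For $m\ge1$
define
\[
R_v(m)=(1+1/k)^m\,B(m-1,\delta_v).
\]
These prices are nondecreasing in $m$ and do not increase from parent to
child. Since $\kappa_h=k+1$, they are admissible.

\begin{lemma}\label{lem:weighted}
The total upward movement $U=\sum_hU_h$ satisfies
$U\le8(k+1)(c_{k,d}+1)\,\tau+C$.
\end{lemma}

\begin{proof}
Fix a step in which $v_0$ is not a leaf, and put
$R^*=R_{v_0}(\omega_{v_0})$. Applying
$B(m,\delta)=B(m-1,\delta)+B(m-1,\delta-1)$ repeatedly gives, for
$1\le a\le m+1$,
\[
B(m-a+1,\delta)+(a-1)B(m-a+1,\delta-1)\le B(m,\delta).
\]
With Lemma~\ref{lem:branch}, induction over the active vertices yields
\[
\sum_{c\ \mathrm{rising}}B(\omega_c-1,\delta_c)
\le B(\omega_{v_0}-1,\delta_{v_0}).
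\]
Every summand is at least $1$, so $U'\le R^*$.

The path from $v_0$ to a rising vertex $c$ leaves $[v_0,r]$ at a vertex
with at least two open children. Hence $\omega_c\le\omega_{v_0}-1$, and
\[
\sum_{c\ \mathrm{rising}}R_c(\omega_c)\le\frac{k}{k+1}R^*.
\]
Closed vertices with positive reserve have disjoint subtrees, each
containing a taxi, so $|A|\le k$. Each $v\in A$ has
$R_v(\omega_v)\le R^*$. Lemma~\ref{lem:rate} now gives
\[
\Psi'\le\Bigl(\frac k{k+1}+(k+1)\varepsilon-1+\one_{v_0=\rho}\Bigr)R^*
=\Bigl(\one_{v_0=\rho}-\frac1{2(k+1)}\Bigr)R^*.
\]
Thus $U'+2(k+1)\Psi'\le2(k+1)R_\rho(k+1)\one_{v_0=\rho}$. Finally,
$R_\rho(k+1)\le4B(k,d)=4(c_{k,d}+1)$. Integrate, and use
Lemma~\ref{lem:jumps} and $|\Psi|\le C$.
\end{proof}

\subsection{Finalizing the Analysis}

\begin{theorem}\label{thm:tree}
For $k\ge2$ and $d\ge1$, the optimal deterministic ratio for hard $k$-taxi
on weighted trees of depth $d$ satisfies
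\[
c_{k,d}\le\mut(k,d)\le\min\bigl\{\Gamma_{k,d},\,O(dk^9)\,c_{k,d}\bigr\}.
\]
The quotient of the upper and lower bounds is at most $2+o(1)$ for
$d=o(\sqrt k)$, is $O(1)$ for $d\le\sqrt k$, and is $O(d^{19})$ for all $k$
and $d$.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
The first term is Theorem~\ref{thm:dc}. For the second, run \RC{} on $S$.
Since $\sum_{j\le h}(\ell_j+g_j)\le4L^{h-1}$, Lemma~\ref{lem:time} gives
$\tau\le4\OPT$. By~\eqref{eq:trips}, $\ALG\le2dL^2U$.
Lemma~\ref{lem:weighted} then gives
$\ALG\le O(dk^9)\,c_{k,d}\OPT+C$.

\emph{Lower bound.}
Let $T(m,\delta)$ be a single vertex if $m=0$ or $\delta=0$. Otherwise,
attach the root of a copy of $T(m-1,\delta-1)$ as a new child of the root
of a copy of $T(m-1,\delta)$. Make the new edge longer than
$1/\varepsilon'$ times the diameter of either copy. By induction,
$T(m,\delta)$ has depth at most $\delta$ and has $B(m,\delta)$ vertices.

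The recursion for $T(k,d)$ defines a binary tree $Z$ of depth at most $k$,
whose leaves are the $c_{k,d}+1$ vertices of $T(k,d)$. Apply
Lemma~\ref{lem:lower} and let $\varepsilon'\to0$.

\emph{Comparison.}
If $d\le\sqrt k$, then $d\le k/2$, and~\eqref{eq:Gamma} gives
\[
\frac{\Gamma_{k,d}}{c_{k,d}}
\le2\Bigl(1+\frac dk\Bigr)\prod_{i=0}^{d-1}\frac{k+i}{k-i}
\le2\Bigl(1+\frac dk\Bigr)e^{2d^2/k}.
\]
If $d>\sqrt k$, then $dk^9\le d^{19}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BEJK17}
N.~Bansal, M.~Eli\'a\v{s}, \L.~Je\.z, and G.~Koumoutsos.
The $(h,k)$-server problem on bounded depth trees.
In \emph{SODA}, 2017.

\bibitem{BCN23}
N.~Buchbinder, C.~Coester, and J.~Naor.
Online $k$-taxi via Double Coverage and time-reverse primal-dual.
\emph{Mathematical Programming}, 197(2):499--527, 2023.

\bibitem{CKPV91}
M.~Chrobak, H.~Karloff, T.~Payne, and S.~Vishwanathan.
New results on server problems.
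\emph{SIAM Journal on Discrete Mathematics}, 4(2), 1991.

\bibitem{CL91}
M.~Chrobak and L.~L. Larmore.
An optimal on-line algorithm for $k$ servers on trees.
\emph{SIAM Journal on Computing}, 20(1), 1991.

\bibitem{CHP26}
C.~Coester, Y.~Huang, and T.-Y. Poon.
The online $k$-taxi problem is competitive on all metrics.
arXiv:2611.06684, 2026.

\bibitem{CK19}
C.~Coester and E.~Koutsoupias.
The online $k$-taxi problem.
In \emph{STOC}, 2019.

\bibitem{CKZ26}
C.~Coester, E.~Koutsoupias, and M.~Zbysi\'nski.
The $k$-server conjecture is true.
arXiv:2609.15979, 2026.

\bibitem{FFK98}
A.~Fiat, D.~P. Foster, H.~Karloff, Y.~Rabani, Y.~Ravid, and S.~Vishwanathan.
Competitive algorithms for layered graph traversal.
\emph{SIAM Journal on Computing}, 28(2), 1998.

\bibitem{FKL91}
A.~Fiat, R.~M. Karp, M.~Luby, L.~A. McGeoch, D.~D. Sleator, and N.~E. Young.
Competitive paging algorithms.
\emph{Journal of Algorithms}, 12(4), 1991.

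\bibitem{FRR90}
A.~Fiat, Y.~Rabani, and Y.~Ravid.
Competitive $k$-server algorithms.
In \emph{FOCS}, 1990.

\bibitem{GKP24}
A.~Gupta, A.~Kumar, and D.~Panigrahi.
Poly-logarithmic competitiveness for the $k$-taxi problem.
In \emph{SODA}, 2024.

\bibitem{Lal26}
A.~K. Lalani.
A potential function analysis of Double Coverage for the $k$-taxi problem
on trees. arXiv:2610.06975, 2026.

\bibitem{MMS90}
M.~S. Manasse, L.~A. McGeoch, and D.~D. Sleator.
Competitive algorithms for server problems.
\emph{Journal of Algorithms}, 11(2), 1990.

\bibitem{You94}
N.~E. Young.
The $k$-server dual and loose competitiveness for paging.
\emph{Algorithmica}, 11(6), 1994.

\end{thebibliography}

\appendix

\section{Reduction to Integer Edge Lengths}\label{app:integer}

Fix a finite request sequence and an offline solution moving between
vertices. Pickups are vertices, so the set of movers of \DC{} changes only
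when a taxi reaches a vertex. This happens finitely often. By induction
over these events, the duration of every interval between them, and the
position of every taxi on its edge at its end, is an integer linear form in
the edge lengths. Which event comes next is decided by the signs of such
forms.

The combinatorial course of the run is thus fixed by finitely many linear
equations and strict inequalities with integer coefficients, including
positivity of the lengths. On their solution set, the costs of \DC{} and of
the offline solution are linear in the lengths. Rational vectors are dense
in this set, and they become integral after scaling.
Section~\ref{sec:dc} bounds the cost of \DC{} by $\Gamma_{k,d}$ times the
cost of the offline solution without using its optimality. The bound for
integer lengths therefore passes to real lengths by continuity.

\section{Proof of the Product Estimates}\label{app:products}

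\begin{proof}[Proof of Lemma~\ref{lem:products}]
Part (a) follows from the definition. For $h\ge1$, the maximum $P_h(m)$ is
attained when the $q_i$ sum to $m$ and differ by at most one.

For (b), let $m\ge1$. Passing from $m-1$ to $m$ raises a smallest factor by
one, to the value $1+\lceil m/h\rceil\ge(m+1)/h$. The increment is the
product of the other factors. It is therefore at least $1$, nondecreasing
in $m$, and at most $hP_h(m)/(m+1)$. For $m=0$ the increment is $1$.

Parts (c) and (d) are immediate for $h=1$, so let $h\ge2$. Put
$q=\lfloor m/h\rfloor$. Every factor of $P_{h-1}(m-q)$ is at least $1+q$.
Using (a),
\[
P_{h-1}(m)\le\Bigl(1+\frac1{1+q}\Bigr)^qP_{h-1}(m-q)
\le\frac{3P_h(m)}{1+q}\le\frac{3hP_h(m)}{m+1}.
\]
This proves (c). If $h\le m$, some factor $1+q_i$ of $P_{h-1}(m)$ has
$q_i\ge2$. Replacing it by the two factors $2$ and $q_i$ gives a feasible
product for $P_h(m)$. That product is larger by the factor
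$2q_i/(1+q_i)\ge4/3$, which proves (d).
\end{proof}

\end{document}
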